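# Interpolating noiseless data can cost all robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donhauser, Țifrea, Aerni, Heckel and Yang found that ridge regularization can improve robust generalization on noiseless data. Their classification theorem describes the risks through an implicit saddle-point problem, and the improvement is read off from its numerical solution. We prove the improvement and determine its size for strong attacks, with no restriction on the ratio of dimension to sample size. The robust error of the robust max-margin interpolator follows one explicit curve for all $\ell_p$-attacks with $p\ge2$. It can be arbitrarily close to one while both its standard error and the robust error of the regularized estimator vanish. We also derive the exact robust learning curve of gradient descent: it is zero up to a critical time and strictly increasing afterwards. For regression, we prove robust overfitting for fixed designs and every attack radius.

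## 1 Introduction

Fitting a training set exactly is usually considered dangerous because the model also fits the noise. The same explanation is often given for *robust overfitting*, the growth of the adversarial test error late in training [2, 3, 4].

Donhauser et al. [1] showed that this explanation is incomplete. For linear regression and adversarially trained logistic regression with Gaussian features, they computed the limiting robust risks as $d/n\to\gamma$. Plots of these limits show that ridge regularization helps even when the labels are exact.

Their classification theorem assumes a 1-sparse ground truth and $\ell_\infty$-attacks of radius $\epsilon_0/\sqrt d$ with $\epsilon_0$ fixed. It does not assert an inequality between the regularized and interpolating estimators. Later work extends such implicit characterizations to other data models, attacks and penalties [5–9], under the same scaling. To our knowledge, none of it proves that the gap exists in this noiseless model or determines how large it can be. The analysis of early stopping is left open in [1].

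We answer these questions for strong attacks, meaning $\epsilon_0\to\infty$ at any speed. The answers depend on a single number $\rho$, which for $\ell_\infty$-attacks is
$$\rho=\frac{n\epsilon^2}{2\log(d\epsilon^2)}.$$

- **Interpolation.** The robust risk of the interpolator is $(1+o(1))\mathcal R(\rho)$ for an explicit function $\mathcal R$. It equals one for $\rho\le1$ and decays only like $8/(9\rho)$.
- **Regularization.** Optimally tuned ridge regularization has a sharp threshold. Its robust risk tends to one for $\rho<1$ and to zero for $\rho>1$.
- **Early stopping.** For $\rho>1$ we compute the limiting robust risk at every penalty and every training time, and prove that it is monotone.

These results also give a strict gap within the setting of [1] for large fixed $\epsilon_0$, and show that the gap can be arbitrarily close to one.

Section 2 defines the model. Section 3 gives a short finite-sample result for regression. Section 4 contains the main results, on classification. All proofs are in the appendices.

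## 2 Data model and risks

### 2.1 Setting

We observe $n$ independent features $x_i\sim\mathcal N(0,I_d)$. The ground truth $\theta^\star$ is a unit vector. The labels are $y_i=\langle\theta^\star,x_i\rangle$ for regression and $y_i=\operatorname{sgn}\langle\theta^\star,x_i\rangle$ for classification.

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_\perp$ for the projection orthogonal to $\theta^\star$, and $p'$ for the exponent dual to $p$. The variables $Z,Z'$ are independent standard normals. Limits of random quantities are in probability, and "w.h.p." means with probability tending to one.

### 2.2 Standard and robust risk

As in [1], test perturbations are *consistent*: they lie in
$$\mathcal U_p(\epsilon)=\{\delta:\|\delta\|_p\le\epsilon,\ \langle\delta,\theta^\star\rangle=0\}.$$
For a fresh $X\sim\mathcal N(0,I_d)$, the robust risk is
$$\mathrm{AR}(\theta)=\mathbb E\max_{\delta\in\mathcal U_p(\epsilon)}\ell_{\rm test}\big(\langle\theta,X+\delta\rangle,\langle\theta^\star,X\rangle\big).$$
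Here $\ell_{\rm test}$ is the square loss for regression and the 0-1 loss on signs for classification. The standard risk $\mathrm{SR}$ is the case $\epsilon=0$. The attack enters through the seminorm
$$N(\theta)=\max_{\delta\in\mathcal U_p(\epsilon)}\langle\delta,\theta\rangle .$$

## 3 Min-$\ell_2$-norm interpolation in regression with a fixed design

In this section $p=2$, and the training features may be arbitrary vectors. Let $S=\frac1n\sum_ix_ix_i^\top$ and let $P$ be the projection onto its range. The min-norm interpolator is $\hat\theta_0=P\theta^\star$.

Ridge regression with penalty $\lambda>0$, and $j$ steps of gradient descent on half the mean squared error from zero with step $\eta<1/\|S\|_{\rm op}$, both return $\hat\theta=\hat\theta_0-\Psi\theta^\star$. The matrices are respectively
$$\Psi=\lambda P(S+\lambda I)^{-1}\qquad\text{and}\qquad\Psi=P(I-\eta S)^j.$$

**Theorem 1.** *Let $\epsilon>0$ and $B=\|\hat\theta_0\|^2\in(0,1)$. If $\|\Psi\|_{\rm op}\le(1-B)\epsilon/(1+\epsilon)$, then*
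$$\mathrm{AR}(\hat\theta_0)-\mathrm{AR}(\hat\theta)\ \ge\ \tfrac\epsilon2(1-B)\langle\theta^\star,\Psi\theta^\star\rangle\ >\ 0 .$$
*On the other hand, every $\theta$ in the range of $S$ satisfies $\mathrm{AR}(\theta)\ge\mathrm{AR}(\hat\theta_0)/(1+\epsilon)^2$.*

For Gaussian features with $d>n$, we have $B\in(0,1)$ almost surely. Every sufficiently small positive penalty and every sufficiently late stopping time therefore beats interpolation, at every sample size and attack radius. The gain is at most a factor $(1+\epsilon)^2$. In classification it can be far larger.

## 4 Max-$\ell_2$-margin interpolation in classification under strong attacks

### 4.1 Interpolating, regularized and early-stopped estimators

We treat both training procedures of [1]. Put $N_{\rm tr}=N$ for consistent training. Put $N_{\rm tr}=\epsilon\|\cdot\|_{p'}$ for *inconsistent* training, which is ordinary adversarial training over the whole $\ell_p$-ball. With $\ell(x)=\log(1+e^{-x})$, the robust margins and training loss are
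$$m_i(\theta)=y_i\langle x_i,\theta\rangle-N_{\rm tr}(\theta),\qquad L(\theta)=\frac1n\sum_{i=1}^n\ell(m_i(\theta)).$$
We compare three estimators.

- The regularized estimator $\hat\theta_\lambda$ minimizes $L(\theta)+\lambda\|\theta\|^2$.
- The robust max-margin estimator $\hat\theta_0$ attains $\Gamma=\max_{\|\theta\|=1}\min_im_i(\theta)$. It interpolates the perturbed data when $\Gamma>0$.
- Gradient descent starts at $\theta_0=0$ and sets $\theta_{j+1}=\theta_j-\eta\nabla_j$, where $\nabla_j$ is any subgradient of $L$ at $\theta_j$.

Fix $p\in[2,\infty]$. Let $\epsilon_0=\epsilon d^{1/2-1/p}$ be the Euclidean radius of the attack ball, and define
$$k=\begin{cases}2\log(d\epsilon^2)/\epsilon^2,&p=\infty,\\ (d\,\mathbb E|Z|^p)^{2/p}/\epsilon^2,&p<\infty,\end{cases}\qquad\rho_n=\frac nk,\qquad e_\star=N_{\rm tr}(\theta^\star).$$

**Assumption A.** As $n\to\infty$, the quantities $d,\epsilon,\theta^\star$ vary so that $\epsilon_0\to\infty$, $k\to\infty$ and $e_\star\max(1,\rho_n)\to0$. If $p=\infty$, also $\epsilon\le1$.

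For consistent training $e_\star=0$, so every ground truth is allowed. This is possible because the perturbation set itself carries information about $\theta^\star$. Inconsistent training uses no such information. For it, with $p=\infty$ and bounded $\rho_n$, the assumption allows every ground truth with $o(1/\epsilon^2)$ nonzero entries.

### 4.2 The robust risk of the interpolator

Let $M_j(b)=\mathbb E(b-|Z|)_+^j$. For $\rho>1$, let $b(\rho)>0$ be the unique solution of $M_2(b)=\rho M_1(b)^2$, and set
$$\beta_\infty(\rho)=\rho M_1(b(\rho)),\qquad\mathcal R(\rho)=\mathbb P\big(|Z|\le\beta_\infty(\rho)\big).$$
Set $\mathcal R(\rho)=1$ for $\rho\le1$. Appendix C shows that $\mathcal R$ is continuous and that $\mathcal R(\rho)\sim8/(9\rho)$ as $\rho\to\infty$.

**Theorem 2.** *Under Assumption A, $\Gamma>0$ w.h.p. and*
$$\frac{\mathrm{AR}(\hat\theta_0)}{\mathcal R(\rho_n)}\to1 .$$
*Moreover:*

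*(a) If $\liminf\rho_n>1$, then $N(\hat\theta_0)/\beta_\infty(\rho_n)\to1$ and $\mathrm{SR}(\hat\theta_0)/\mathcal R(\rho_n)\to0$.*

*(b) If $\limsup\rho_n<1$, then $\inf_{\lambda\ge0}\mathrm{AR}(\hat\theta_\lambda)\to1$.*

The error is relative, so the theorem gives the exact constant also when the risk tends to zero.

### 4.3 Robust overfitting along the ridge and gradient descent paths

Fix $\rho\in(1,\infty)$. For $a\in\mathbb R$ and $r\ge0$, define
$$H(a,r)=\min_{\mathbb Eu^2\le r^2/\rho}\mathbb E\,\ell(a|Z|+u-r),\qquad F(a)=\min_{r\ge0}H(a,r),\tag{1}$$
where $u$ ranges over functions of $|Z|$. We show that the minimizer $r(a)$ is unique and that $F$ is convex, with a negative Lipschitz derivative. Put $\beta(a)=r(a)/a$ for $a>0$.

Let $a_\lambda$ minimize $F(a)+\lambda a^2$, and let $a(t)$ solve $\dot a=-F'(a)$ with $a(0)=0$. These increase from $0$ to $\infty$ as $1/\lambda$ and $t$ do. Finally, set
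$$q^\circ_a=\frac1{1+e^{a|Z|}},\qquad V(a)=\frac{\mathbb E(q_a^\circ)^2}{(\mathbb Eq_a^\circ)^2}.$$
The function $V$ increases strictly from $1$ to $\infty$ on $[0,\infty)$. Let $a_c=V^{-1}(\rho)$.

**Theorem 3.** *Let Assumption A hold with $\rho_n\to\rho\in(1,\infty)$. Let the step size $\eta\le1/2$ satisfy $\epsilon_0^2\,\eta\log(1/\eta)\to0$.*

*(a) Fix $\lambda,t>0$, and let $(\hat\theta,a)$ be either $(\hat\theta_\lambda,a_\lambda)$ or $(\theta_{\lceil t/\eta\rceil},a(t))$. Then*
$$\|\hat\theta-a\theta^\star\|\to0,\qquad\frac{N(\hat\theta)}{\|\hat\theta\|}\to\beta(a),\qquad\mathrm{SR}(\hat\theta)\to0,\qquad\mathrm{AR}(\hat\theta)\to\mathbb P(|Z|\le\beta(a)).$$

*(b) The function $\beta$ vanishes on $(0,a_c]$, increases strictly on $[a_c,\infty)$, and tends to $\beta_\infty(\rho)$.*

Thus the limiting robust risk is zero exactly when $\lambda\ge\lambda_c$, respectively $t\le t_c$, where
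$$\lambda_c=\frac{\mathbb E[|Z|q^\circ_{a_c}]}{2a_c},\qquad t_c=\int_0^{a_c}\frac{da}{\mathbb E[|Z|q^\circ_a]}.$$
Past these values it rises strictly to the risk $\mathcal R(\rho)$ of the interpolator. The limiting standard risk stays at zero throughout.

The next theorem bounds how fast the regularized risk vanishes. Let $a^\circ_\lambda$ minimize $\mathbb E\ell(a|Z|)+\lambda a^2$, and note that $V(a_\lambda^\circ)\to1$ as $\lambda\to\infty$.

**Theorem 4.** *Let $p=\infty$, $n\to\infty$ and $n\epsilon^2\to\infty$. Fix $\lambda>0$ and $\bar V>V(a^\circ_\lambda)$. Then*
$$\mathrm{AR}(\hat\theta_\lambda)=O_P\Big(\sqrt{d/n}\;e^{-n\epsilon^2/(4\bar V)}+\sqrt{e_\star}\Big).$$
*If training is consistent and $n\epsilon^2\ge2\bar V\log d$, then $\mathrm{AR}(\hat\theta_\lambda)=0$ w.h.p.*

For example, take consistent training with a fixed radius $\epsilon\le1$ and $d/n\to\gamma>0$. Every fixed penalty then gives robust risk exactly zero w.h.p. The interpolator has robust risk $(\frac{16}9+o_P(1))\frac{\log d}{n\epsilon^2}$.

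We now return to the setting of [1], where $p=\infty$, $\theta^\star=(1,0,\dots,0)$, $\epsilon=\epsilon_0/\sqrt d$ and $d/n\to\gamma$. By the classification theorem of [1], for either training procedure the risks of $\hat\theta_\lambda$ converge in probability to constants. Denote them by $\mathsf{AR}_\lambda(\gamma,\epsilon_0)$ and $\mathsf{SR}_\lambda(\gamma,\epsilon_0)$.

**Corollary 5.** *(a) Fix $\gamma,\lambda>0$ and $\bar V>V(a_\lambda^\circ)$. As $\epsilon_0\to\infty$,*
$$\mathsf{AR}_0\sim\frac{32}9\,\frac{\gamma\log\epsilon_0}{\epsilon_0^2},\qquad\mathsf{AR}_\lambda=O\big(e^{-\epsilon_0^2/(4\bar V\gamma)}\big).$$
*In particular, $\mathsf{AR}_\lambda<\mathsf{AR}_0$ for all large $\epsilon_0$.*

*(b) For every $\delta>0$ there are $\gamma,\epsilon_0,\lambda$ with $\mathsf{SR}_0\le\delta$, $\mathsf{AR}_0\ge1-\delta$ and $\mathsf{AR}_\lambda\le\delta$.*

### 4.4 Intuition and discussion

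The following picture is informal. Under a strong attack, the learner can raise the training margins by amounts $u_i$ using a component orthogonal to $\theta^\star$ of negligible Euclidean norm. Neither the ridge penalty nor the standard risk detects this component. The adversary does, and uses it to lower every training and test margin by $r=\|u\|/\sqrt k$. This trade is the content of (1).

When $\|\theta\|$ is small, the logistic loss weights all samples almost equally, and for $\rho>1$ the trade does not pay. As $\|\theta\|$ grows, the weight concentrates on samples near the decision boundary. The function $V$ measures this concentration. Once $V>\rho$, it pays to memorize those samples, although their labels are correct.

For $p=\infty$ and $\theta^\star=(1,0,\dots,0)$, we have $N(\theta)=\epsilon\|\Pi_\perp\theta\|_1$. Theorems 2 and 3 therefore show that regularization lowers the limiting $\ell_1/\ell_2$ ratio. This proves the sparsity conjecture of [1, Section 4.3] in the regime of Theorem 3.

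## 5 Related work

**Explanations of robust overfitting.** The phenomenon was documented in [2]. The theoretical results of [3, 4, 10] concern fitting noise, and [11] gives conditions under which adversarial interpolation is benign. The role of hard training instances is studied in [12]. The model, the estimators and the observation that noise is unnecessary are due to [1].

**Exact theory for adversarial training.** The works [5–9] derive fixed-point or saddle-point descriptions for proportional $d$ and $n$. The closest to our setting is [9], which treats consistent test attacks. Early stopping for robust regression is analyzed at the population level in [13]. Exact dynamics for $\ell_2$-adversarial training appear in [14] for streaming SGD, which never revisits a sample. Sparsity induced by $\ell_\infty$-training is studied in [15].

**Techniques.** Stojanovic, Donhauser and Yang [16] showed that the max-$\ell_1$-margin classifier overfits samples near the boundary, which slows the decay of its standard risk. Our proof of Theorem 2 follows their pattern of bounding the optimal margin and then applying Gaussian comparison [17] to all near-optimal vectors. Lemma 7 is a variant of their localized width estimate. The proof of Theorem 3 adapts the classical principle that convergence of convex objectives implies convergence of their gradient flows [18], and it uses the last-iterate argument of [19]. The proof of Theorem 4 uses a dual certificate in the spirit of [20].

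## 6 Conclusion and future work

Under strong attacks, interpolating noiseless data can take the robust error from nearly zero to nearly one without affecting the standard error. Ridge regularization and early stopping both prevent this, with explicit critical values.

Three questions remain. We do not decide for which small or moderate $\epsilon_0$ regularization helps in classification. Theorems 2 and 3 come without rates, and for $p=\infty$ we expect convergence to be logarithmically slow. Finally, our classification proofs use isotropic Gaussian features.

## Appendix A. Proof of Theorem 1

Let $c=\sqrt{2/\pi}$, $R=\|\theta-\theta^\star\|^2$ and $W=\|\Pi_\perp\theta\|^2$. As in [1], maximizing over the perturbation gives
$$\mathrm{AR}(\theta)=\mathbb E\big(\sqrt R|Z|+\epsilon\sqrt W\big)^2=R+\epsilon^2W+2c\epsilon\sqrt{RW}.$$
This is concave in $(R,W)$. At $\hat\theta_0$ we have $R_0=1-B$ and $W_0=B(1-B)$. The partial derivative in $W$ there is $K=\epsilon^2+c\epsilon/\sqrt B$, and the one in $R$ is $1+c\epsilon\sqrt B\le1+K$.

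Let $D_1=\langle\theta^\star,\Psi\theta^\star\rangle>0$ and $D_2=\|\Psi\theta^\star\|^2\le\|\Psi\|_{\rm op}D_1$. At $\hat\theta$,
$$R=R_0+D_2,\qquad W=R-(1-B+D_1)^2\le W_0+D_2-2(1-B)D_1 .$$
Concavity gives
$$\mathrm{AR}(\hat\theta_0)-\mathrm{AR}(\hat\theta)\ge2K(1-B)D_1-(1+2K)D_2\ge(1-B)D_1\frac{2K-\epsilon}{1+\epsilon}.$$
The first claim follows from $2K-\epsilon\ge2\epsilon^2+(2c-1)\epsilon\ge\epsilon(1+\epsilon)/2$.

For the second claim, every $\theta$ in the range of $S$ has $\mathrm{AR}(\theta)\ge R\ge R_0$, while $\mathrm{AR}(\hat\theta_0)\le(1+\epsilon)^2R_0$. ∎

## Appendix B. Classification risk and geometry of the attack

Write $y_ix_i=z_i\theta^\star+\Pi_\perp g_i$, where the $z_i\sim|Z|$ and $g_i\sim\mathcal N(0,I_d)$ are all independent. Let $G$ have rows $g_i$. If $\pi\ne0$ depends only on $z$, then $G^\top\pi/\|\pi\|$ is standard Gaussian given $z$.

For a vector $\theta$, put $a_\theta=\langle\theta,\theta^\star\rangle$ and $\nu_\theta=\|\Pi_\perp\theta\|$. We use throughout that $N(\theta)=N(\Pi_\perp\theta)\le N_{\rm tr}(\theta)\le\epsilon\|\theta\|_{p'}$. In particular,
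$$m_i(\theta)\le a_\theta z_i+\langle g_i,\Pi_\perp\theta\rangle-N(\theta).\tag2$$

**Lemma 6.** *For $\theta\ne0$ we have $\mathrm{AR}(\theta)\ge\mathbb P(|Z|\le N(\theta)/\|\theta\|)$. If $a_\theta>0$, then*
$$\mathrm{SR}(\theta)\le\nu_\theta/a_\theta,\qquad\big|\mathrm{AR}(\theta)-\mathbb P(|Z|\le N(\theta)/a_\theta)\big|\le\nu_\theta/a_\theta.$$

*Proof.* For a test pair $(X,Y)$,
$$\mathrm{AR}(\theta)=\mathbb P(Y\langle\theta,X\rangle\le N(\theta))=\mathbb P(a_\theta|Z|+\nu_\theta Z'\le N(\theta)).$$
The first claim follows from $Y\langle\theta,X\rangle\le|\langle\theta,X\rangle|$. For the others, condition on $Z'$ and use that the density of $|Z|$ is at most one. ∎

**Lemma 7.** *Let Assumption A hold and $g\sim\mathcal N(0,I_d)$.*

*(a) Simultaneously for all $\theta$,*
$$\langle g,\Pi_\perp\theta\rangle\le\sqrt k\,\big[(1+o_P(1))N(\theta)+o_P(1)\nu_\theta\big].$$

*(b) There is $w^\circ=w^\circ(g)\perp\theta^\star$ with*
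$$\|w^\circ\|=o_P(1),\qquad N_{\rm tr}(w^\circ)\le1+o_P(1),\qquad\langle g,w^\circ\rangle\ge(1-o_P(1))\sqrt k.$$

*Proof.* For (b) it suffices to find $\tilde w$ with $\epsilon\|\tilde w\|_{p'}=1$, $\|\tilde w\|=o_P(1)$ and $\langle g,\tilde w\rangle\ge(1-o_P(1))\sqrt k$. Indeed, $w^\circ=\Pi_\perp\tilde w$ then satisfies $N_{\rm tr}(w^\circ)\le1+e_\star\|\tilde w\|$ and $|\langle g,w^\circ-\tilde w\rangle|\le|\langle g,\theta^\star\rangle|\,\|\tilde w\|$.

*Case $p=\infty$.* Let $c$ be $g$ with its entries clipped to $[-T,T]$, and let $\omega=\langle c,\theta^\star\rangle$. Then $\epsilon\Pi_\perp c/(T+|\omega|)\in\mathcal U_\infty(\epsilon)$. Hence, for every $T>0$,
$$\langle g,\Pi_\perp\theta\rangle\le\frac{T+|\omega|}\epsilon N(\theta)+\|g-c\|\nu_\theta,\qquad\mathbb E\omega^2\le1,\qquad\mathbb E\|g-c\|^2\le de^{-T^2/2}.\tag3$$
The last bound uses $e^{-(T+s)^2/2}\le e^{-T^2/2}e^{-s^2/2}$ for $s\ge0$.

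Take $T^2=2\log(d\epsilon^2)\to\infty$. Then $T/\epsilon=\sqrt k$ and $de^{-T^2/2}=k/T^2$, which proves (a).

For (b), let $J=\{j:|g_j|\ge T-1\}$. The Gaussian tail lower bound gives $\epsilon^2\mathbb E|J|\gtrsim e^T/T\to\infty$. Since $\epsilon\le1$ and $|J|$ is binomial, $\epsilon^2|J|\to\infty$. The vector $\tilde w=\operatorname{sgn}(g)\mathbf 1_J/(\epsilon|J|)$ has the three required properties.

*Case $p<\infty$.* Here $d\asymp k\epsilon_0^2\to\infty$, and
$$\|\Pi_\perp g\|_p\le\|g\|_p+|\langle g,\theta^\star\rangle|=(1+o_P(1))\epsilon\sqrt k.$$
Rescaling $\Pi_\perp g$ to lie in $\mathcal U_p(\epsilon)$ proves (a). For (b), take $\tilde w_j=\operatorname{sgn}(g_j)|g_j|^{p-1}/(\epsilon\|g\|_p^{p-1})$. Then $\langle g,\tilde w\rangle=\|g\|_p/\epsilon$, and $\|\tilde w\|=O_P(1/\epsilon_0)$ by the law of large numbers. ∎

Let $\bar z$ be the mean of the $z_i$. Averaging (2) and applying (a) gives, for all $\theta$,
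$$\frac1n\sum_im_i(\theta)\le a_\theta\bar z-N(\theta)+\rho_n^{-1/2}\big[(1+o_P(1))N(\theta)+o_P(1)\nu_\theta\big].\tag4$$

## Appendix C. Proof of Theorem 2

**The function $\mathcal R$.** Let $M_0(b)=\mathbb P(|Z|<b)$. We have $M_2'=2M_1$, $M_1'=M_0$ and $M_1^2<M_0M_2$. Hence $M_2/M_1^2$ is strictly decreasing, and it tends to $1$ as $b\to\infty$. As $b\to0$, we have $M_1\sim cb^2/2$ and $M_2\sim cb^3/3$, where $c=\sqrt{2/\pi}$.

It follows that $b(\rho)$ is well defined and continuous, and that $\beta_\infty\to\infty$ as $\rho\downarrow1$. As $\rho\to\infty$,
$$c\rho b\to4/3,\qquad\beta_\infty\sim2b/3,\qquad\rho\mathcal R\to8/9.$$
For $\rho>1$ bounded away from $1$, the quantities $b,\beta_\infty,\mathcal R$ are therefore all of order $1/\rho$.

**Gaussian comparison.** We use Gordon's inequality in the form of [17]. Let $G,g,h$ have independent standard normal entries, let $S_1,S_2$ be compact, and let $\psi$ be continuous. Then, for every real $\tau$,
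$$\mathbb P\Big(\min_{x\in S_1}\max_{y\in S_2}x^\top Gy+\psi(x,y)<\tau\Big)\le2\,\mathbb P\Big(\min_{x\in S_1}\max_{y\in S_2}\|x\|\langle g,y\rangle+\|y\|\langle h,x\rangle+\psi(x,y)\le\tau\Big).$$
No convexity is required. We apply it conditionally on $z$. From now on $g\in\mathbb R^d$ and $h\in\mathbb R^n$, and $\Delta$ is the probability simplex in $\mathbb R^n$.

**Lemma 8.** *(a) Let $\tau_n>0$. Suppose that w.h.p. there are $w\perp\theta^\star$ and $x\in\mathbb R$ with*
$$\big\|(x\mathbf 1-z-\|w\|h)_+\big\|\le\langle g,w\rangle,\qquad\frac{x-N_{\rm tr}(\theta^\star+w)}{\|\theta^\star+w\|}>\tau_n .\tag5$$
*Then $\Gamma\ge\tau_n$ w.h.p.*

*(b) For $w\perp\theta^\star$, define*
$$\Phi(w)=\min_i(z_i+\langle g_i,w\rangle)-N(w),\qquad\phi(w)=\min_{\pi\in\Delta}\big[\langle\pi,z+\|w\|h\rangle+\|\pi\|\langle g,w\rangle\big]-N(w).$$
*For every compact set $\mathcal W$ of such vectors, $\mathbb P(\max_{\mathcal W}\Phi>\tau)\le2\mathbb P(\max_{\mathcal W}\phi\ge\tau)$.*

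*Proof.* Part (b) is Gordon's inequality for $-\Phi$, together with the symmetry of $G,g,h$.

For (a), homogeneity and the minimax theorem give
$$\max(\Gamma,0)=\min_{\pi\in\Delta}\max_{w\perp\theta^\star,\|w\|\le1}\Big\{\pi^\top Gw+\max_{a^2\le1-\|w\|^2}\big[a\langle\pi,z\rangle-N_{\rm tr}(a\theta^\star+w)\big]\Big\}.$$
Apply Gordon's inequality, and in the comparison problem choose the unit vector along $\theta^\star+w$. By Cauchy–Schwarz, the first condition in (5) gives $\langle\pi,z+\|w\|h\rangle+\|\pi\|\langle g,w\rangle\ge x$ for all $\pi\in\Delta$. The comparison value therefore exceeds $\tau_n$ w.h.p. ∎

By passing to subsequences, we may assume $\rho_n\to\bar\rho\in[0,\infty]$.

### C.1 The case $\bar\rho\in(1,\infty]$

Write $b=b(\rho_n)$, which is bounded. The measure $\rho_n\cdot\mathrm{Law}(|Z|/b)$ has density $c\rho_nb\,e^{-b^2t^2/2}$ on $[0,\infty)$. These densities are uniformly bounded and converge pointwise to the positive density of a measure $\mu$. For $\bar\rho=\infty$ the limit density is the constant $4/3$.

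Put $\mu[f]=\int\mathbb Ef(t,Z)\,\mu(dt)$. If $|f(t,h)|\le C(1+|h|)^2\mathbf 1\{t\le C(1+|h|)\}$ for some $C$, then
$$\frac1k\sum_if(z_i/b,h_i)\to\mu[f].\tag6$$
Indeed, the mean converges by dominated convergence, and the variance is $O(1/k)$.

Let $\bar s=\mu[(1-t)_+]=\lim\beta_\infty(\rho_n)/b$. The equation defining $b$ gives $\mu[(1-t)_+^2]=\bar s^2$. This implies $0<\bar s<1$.

**Step 1: lower bound on the margin.** Fix $s\in(\bar s,1)$, and use Lemma 8(a) with $x=b$ and $w=sbw^\circ$. Choose $v>0$ so small that $\mu[(1-t+v|h|)_+^2]<s^2$. Since $\|w\|\le vb$ w.h.p., (6) and Lemma 7(b) give the first condition in (5). Since $e_\star=o(b)$ and $s$ is arbitrary,
$$\Gamma\ge b\,(1-\bar s-o_P(1)).\tag7$$

**Step 2: affine upper bounds.** For $v\ge0$, let
$$f_{x,v}(t,h)=(x-t-vh)_+,\qquad Q(x,v)=\mu[f_{x,v}^2]^{1/2}.$$
For any such $f$ with $\mu[f]>0$, define the affine function
$$A_f(s,v)=\frac{\mu[(t+vh)f]+s\,\mu[f^2]^{1/2}}{\mu[f]}-s .$$
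Insert $\pi_i\propto f(z_i/b,h_i)$ in $\phi$. By (6) and Lemma 7(a), simultaneously for all $w\perp\theta^\star$,
$$\phi(w)/b\le A_f(s,v)+o_P(1)(1+s+v),\qquad s=N(w)/b,\quad v=\|w\|/b.\tag8$$

These functions have two properties. First, Cauchy–Schwarz gives $\mu[(1-t)f]\le\bar s\,\mu[f^2]^{1/2}$, so
$$A_f(\bar s,0)\ge1-\bar s\quad\text{for every }f.\tag9$$

Second, for each $(s,v)\ne(\bar s,0)$ with $s>0$ and $v\ge0$, some $f$ has $A_f(s,v)<1-\bar s$. To see this, choose $x$ with $Q(x,v)=s$ and take $f=f_{x,v}$. Since $(t+vh)f=xf-f^2$,
$$A_f(s,v)=x-Q(x,v)\le x-Q(x,0)\le1-\bar s .$$
The first inequality is Jensen's, and it is strict for $v>0$. For the second, $Q(\cdot,0)$ vanishes on $(-\infty,0]$, is strictly convex on $(0,\infty)$ by Cauchy–Schwarz, and has derivative one at $x=1$. Equality throughout thus forces $v=0$, $x=1$ and $s=\bar s$.

**Step 3: localization.** Fix $\delta\in(0,\bar s)$ and let $D(s,v)=|s-\bar s|+v$. By compactness, there are finitely many $f_j$ and some $\kappa>0$ with $\min_jA_{f_j}\le1-\bar s-\kappa$ on $\{D=\delta\}$. Following rays from $(\bar s,0)$ and using (9), we get
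$$\min_jA_{f_j}\le1-\bar s-\kappa D/\delta\quad\text{whenever }D\ge\delta.$$

Let $\mathcal W=\{w\perp\theta^\star:\|w\|\le1,\ D(N(w)/b,\|w\|/b)\ge\delta\}$. The error in (8) is $o_P(1)(2+D)$. Lemma 8(b) therefore gives $\max_{\mathcal W}\Phi\le b(1-\bar s-\kappa/2)$ w.h.p.

On the other hand, (2) and $z_i\ge0$ give $\Phi(\Pi_\perp\hat\theta_0)\ge\Gamma$. By (7), $\Pi_\perp\hat\theta_0\notin\mathcal W$ w.h.p. As $\delta$ is arbitrary,
$$N(\hat\theta_0)=\beta_\infty(\rho_n)+o_P(b),\qquad\nu_{\hat\theta_0}=o_P(b).$$
Insert these in (4). Since $\Gamma>0$ and $\bar\rho>1$, we obtain $a_{\hat\theta_0}>0$ w.h.p., and so $a_{\hat\theta_0}\to1$. Lemma 6 and $b\asymp\mathcal R(\rho_n)$ finish this case and prove part (a).

### C.2 The case $\bar\rho=1$

Fix $r>1$, and take $w=rw^\circ$ and $x=\mathbb E|Z|+\sqrt{r^2-1}$. Since $\operatorname{Var}|Z|<1$, we have $\mathbb E(x-|Z|)^2<r^2$. The first condition in (5) thus holds w.h.p. Letting $r$ be large gives $\Gamma\ge\mathbb E|Z|-o_P(1)$.

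Now fix $C$, and average (2) with weights $\pi_i\propto e^{-sz_i}$. These satisfy
$$\langle\pi,z\rangle\to\mathbb E|Z|-s\operatorname{Var}|Z|+O(s^2),\qquad\sqrt k\|\pi\|\to1+O(s^2).$$
By Lemma 7(a), all unit vectors with $N(\theta)\le C$ have
$$\min_im_i(\theta)\le\mathbb E|Z|-s\operatorname{Var}|Z|+O((1+C)s^2)+o_P(1).$$
For small $s>0$ this is below $\Gamma$ w.h.p. Hence $N(\hat\theta_0)\to\infty$, and Lemma 6 gives $\mathrm{AR}(\hat\theta_0)\to1$.

### C.3 The case $\bar\rho<1$

Fix $\kappa\in(\sqrt{\bar\rho},1)$ and $r>0$. Take $w=rw^\circ$ and $x=\kappa r/\sqrt{\rho_n}$. The left side of the first condition in (5) is at most $\kappa r\sqrt k+o_P(\sqrt n)$, so that condition holds w.h.p. Hence $\sqrt{\rho_n}\,\Gamma\ge r(\kappa-\sqrt{\bar\rho})-o_P(1)$. As $r$ is arbitrary, $\sqrt{\rho_n}\,\Gamma\to\infty$.

By (4), $N(\theta)\to\infty$ uniformly over unit vectors whose average margin is at least $\Gamma$. These include $\hat\theta_0$. They also include every $\hat\theta_\lambda/\|\hat\theta_\lambda\|$. Indeed, $\Gamma>0$ implies $\hat\theta_\lambda\ne0$, and Jensen's inequality and optimality give
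$$\ell\Big(\frac1n\sum_im_i(\hat\theta_\lambda)\Big)\le L(\hat\theta_\lambda)\le L(\|\hat\theta_\lambda\|\hat\theta_0)\le\ell(\|\hat\theta_\lambda\|\Gamma).$$
Lemma 6 finishes this case and proves part (b). ∎

## Appendix D. Proof of Theorem 3

### D.1 The limiting problem

Write $\|u\|_{L^2}=(\mathbb Eu^2)^{1/2}$. The objective defining $H(a,r)$ is continuous and strictly convex on an $L^2$-ball, so it has a unique minimizer $u$. Put $q=-\ell'(a|Z|+u-r)\in(0,1)$. First-order optimality gives
$$u=\frac{r\,q}{\sqrt\rho\,\|q\|_{L^2}}.\tag{10}$$
The tangent inequality for $\ell$ and Cauchy–Schwarz give
$$H(a',r')\ge T_{a,r}(a',r'):=H(a,r)-\mathbb E[q|Z|](a'-a)+\Big(\mathbb Eq-\frac{\|q\|_{L^2}}{\sqrt\rho}\Big)(r'-r).\tag{11}$$
Thus $H$ is convex and 1-Lipschitz in each argument.

Using $u'=r'q/(\sqrt\rho\|q\|_{L^2})$ gives an upper bound on $H(a,r')$ that matches (11) to first order. Hence $\partial_rH=\mathbb Eq-\|q\|_{L^2}/\sqrt\rho$, including the right derivative at $r=0$. By Jensen's inequality, $H(a,r)\ge\ell(a\mathbb E|Z|-r(1-\rho^{-1/2}))$, which tends to infinity with $r$. So the minimum over $r$ is attained.

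*Uniqueness of $r(a)$.* Suppose that $(r_1,u_1)$ and $(r_2,u_2)$ are both optimal. Then so is their midpoint. Strict convexity of $\ell$ gives $u_1-u_2=r_1-r_2$. Equation (10) at the midpoint gives equality in the triangle inequality for $u_1+u_2$, whence $\|u_1-u_2\|_{L^2}=|r_1-r_2|/\sqrt\rho$. Since $\rho>1$, we get $r_1=r_2$.

The formula for $\partial_rH$ now yields the following, with $q$ evaluated at $r(a)$:
$$r(a)=0\iff V(a)\le\rho,\qquad r(a)>0\implies\mathbb Eq^2=\rho(\mathbb Eq)^2.\tag{12}$$

The function $F$ is convex as a partial minimum of $H$. Keeping $(u,r)$ fixed and using $\ell''\le1/4$ gives
$$F(a')\le F(a)-\mathbb E[q|Z|](a'-a)+(a'-a)^2/8.$$
Hence $F'(a)=-\mathbb E[q|Z|]<0$, and $F'$ is Lipschitz.

### D.2 Convergence of the training loss

**Lemma 9.** *Let the assumptions of Theorem 3 hold, and fix $C>0$ and $a\ge0$.*

*(a) Uniformly over $\|\theta\|\le C$, we have $L(\theta)\ge F(a_\theta)-o_P(1)$.*

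*(b) There is a random vector $\varphi_a$ with $\|\varphi_a-a\theta^\star\|\to0$ and $L(\varphi_a)\le F(a)+o_P(1)$.*

*(c) If $\|\hat\theta-a\theta^\star\|\to0$ and $L(\hat\theta)\le F(a)+o_P(1)$, then $N(\hat\theta)\to r(a)$.*

*Proof.* Fix $(a_0,r_0)$ with associated functions $u,q$. Put $q_i=q(z_i)$ and $\bar m_i=a_0z_i+u(z_i)-r_0$. By convexity,
$$\ell(m_i(\theta))\ge\ell(\bar m_i)-q_i(m_i(\theta)-\bar m_i).$$
Average over $i$, use (2), and apply Lemma 7(a) to $g=G^\top\mathbf q/\|\mathbf q\|$, where $\mathbf q=(q_i)_i$. The law of large numbers and (10) give, simultaneously for all $\theta$,
$$L(\theta)\ge T_{a_0,r_0}(a_\theta,N(\theta))-o_P(1)\big(1+\|\theta\|+N(\theta)\big).$$

Fix $C_1>0$. For large $r_0$, the tangent $T_{0,r_0}$ has positive slope in $r$. So there is $C_2$ such that, w.h.p., $L(\theta)\ge C_1$ whenever $\|\theta\|\le C$ and $N(\theta)\ge C_2$. On $[-C,C]\times[0,C_2]$, finitely many tangents approximate $H$ to any prescribed accuracy. Therefore, uniformly over $\|\theta\|\le C$,
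$$L(\theta)\ge\min\{H(a_\theta,N(\theta)),C_1\}-o_P(1).$$
Taking $C_1$ large proves (a). It also proves (c), because the convex function $H(a,\cdot)$ has the unique minimizer $r(a)$.

For (b), use the functions $u,q$ at $(a,r)$ with $r=r(a)$, and set $\varphi_a=a\theta^\star+rw^\circ(g)$. Decompose
$$Gw^\circ=\frac{\mathbf q}{\|\mathbf q\|}\langle g,w^\circ\rangle+\zeta,\qquad\zeta=\Big(I-\frac{\mathbf q\mathbf q^\top}{\|\mathbf q\|^2}\Big)Gw^\circ .$$
Given $z$, the projected matrix in $\zeta$ is independent of $g$. Thus $\mathbb E[\|\zeta\|^2\mid z,g]\le n\|w^\circ\|^2=o_P(n)$. By Lemma 7(b) and (10), uniformly in $i$,
$$m_i(\varphi_a)\ge az_i+u(z_i)-r+r\zeta_i-o_P(1).$$
Since $\ell$ is decreasing and 1-Lipschitz, (b) follows. ∎

### D.3 Proof of part (a)

By Lemmas 6 and 9(c), it suffices to prove $\|\hat\theta-a\theta^\star\|\to0$ and $L(\hat\theta)\le F(a)+o_P(1)$.

**Ridge.** Let $\hat\theta=\hat\theta_\lambda$. Comparison with zero gives $\|\hat\theta\|^2\le(\log2)/\lambda$. By Lemma 9(a) and (b),
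$$F(a_{\hat\theta})+\lambda a_{\hat\theta}^2+\lambda\nu_{\hat\theta}^2-o_P(1)\le L(\hat\theta)+\lambda\|\hat\theta\|^2\le F(a_\lambda)+\lambda a_\lambda^2+o_P(1).$$
Both statements follow from strong convexity of $F(a)+\lambda a^2$.

**Gradient descent, step 1: the trajectory.** Let $\mathbf X$ be the data matrix. All subgradients of $L$ have norm at most $K=\|\mathbf X\|_{\rm op}/\sqrt n+\epsilon_0$. Eventually $d/n\le d/k\le\epsilon_0^2$, so $K=O_P(\epsilon_0)$ and $\eta K^2\log(1/\eta)\to0$. For every vector $\varphi$,
$$\|\theta_{j+1}-\varphi\|^2\le\|\theta_j-\varphi\|^2-2\eta(L(\theta_j)-L(\varphi))+\eta^2K^2.\tag{13}$$
Let $J=\lceil t/\eta\rceil$. Taking $\varphi=0$ shows that w.h.p. the iterates up to $J$ lie in a ball of fixed radius.

Fix a mesh $\delta>0$, and interpolate linearly in time between the finitely many vectors $\varphi_{a(i\delta)}$ needed to cover $[0,t+1]$. Let $\psi_j$ be the value of this path at time $j\eta$, and let $\alpha_j=a(j\eta)$. Write "err" for terms of size $O(\delta)+o_P(1)$, uniformly in $j\le J$. Lemma 9(b), convexity of $L$ and the Lipschitz property of $F'$ give
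$$\psi_j=\alpha_j\theta^\star+\mathrm{err},\qquad\frac{\psi_{j+1}-\psi_j}\eta=-F'(\alpha_j)\theta^\star+\mathrm{err},\qquad L(\psi_j)\le F(\alpha_j)+\mathrm{err}.$$

Expand $\|\theta_j-\psi_j-\eta\nabla_j-(\psi_{j+1}-\psi_j)\|^2$ and use the subgradient inequality. This gives
$$\|\theta_{j+1}-\psi_{j+1}\|^2\le\|\theta_j-\psi_j\|^2-2\eta D_j+\eta\cdot\mathrm{err},$$
where
$$D_j=L(\theta_j)-F(\alpha_j)-F'(\alpha_j)(a_{\theta_j}-\alpha_j).$$
By Lemma 9(a) and convexity of $F$, we have $D_j\ge-o_P(1)$ uniformly in $j$. Sum over $j$. Since $\delta$ is arbitrary,
$$\max_{j\le J}\|\theta_j-\alpha_j\theta^\star\|\to0,\qquad\eta\sum_{j\le J}|D_j|\to0.\tag{14}$$

**Step 2: the last iterate.** Let $S_m$ be the average of $L(\theta_{J-m}),\dots,L(\theta_J)$. Summing (13) with $\varphi=\theta_{J-m}$ gives $S_m-L(\theta_{J-m})\le\eta K^2/2$. Since $mS_{m-1}=(m+1)S_m-L(\theta_{J-m})$, we get $S_{m-1}\le S_m+\eta K^2/(2m)$. Hence
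$$L(\theta_J)\le S_m+\tfrac12\eta K^2(1+\log m).$$
For $m=\lceil\delta/\eta\rceil$ with $\delta<t$, (14) gives $S_m\le F(a(t))+O(\delta)+o_P(1)$. Letting $\delta\to0$ completes part (a).

### D.4 Proof of part (b)

We use a crossing argument. Let $f_1,f_2$ be bounded, continuous, strictly decreasing functions of $|Z|$ with equal means. Suppose that they agree at no more than one point. Then $f_1-f_2$ changes sign at exactly one $z_0>0$, and
$$\mathbb Ef_1^2-\mathbb Ef_2^2=\mathbb E\big[(f_1-f_2)(f_1+f_2-2f_1(z_0))\big]\tag{15}$$
is nonzero, with the sign of $f_1(0)-f_2(0)$.

**Step 1: the threshold.** For $a_1>a_2>0$, the ratio $(1+e^{a_2z})/(1+e^{a_1z})$ is strictly decreasing in $z\ge0$. Applying (15) to $q^\circ_{a_i}/\mathbb Eq^\circ_{a_i}$ gives $V(a_1)>V(a_2)$. Also $V(0)=1$. As $a\to\infty$, both $\mathbb Eq_a^\circ$ and $\mathbb E(q_a^\circ)^2$ are of order $1/a$, so $V(a)\to\infty$. By (12), $\beta(a)=0$ exactly when $a\le a_c$.

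**Step 2: the optimal weights.** Let $a>a_c$. Put $m=\mathbb Eq$ and $f=q/m$. By (10) and (12), we have $\mathbb Ef=1$, $\mathbb Ef^2=\rho$ and $u=rf/\rho$. With $\Lambda(x)=\log\frac{1-x}x$, the definition of $q$ becomes
$$z=\chi(f(z)),\qquad\chi(x)=\frac{\Lambda(mx)}a-\beta(a)\Big(\frac x\rho-1\Big).\tag{16}$$
The map $\chi$ is a bijection from $(0,1/m)$ onto $\mathbb R$ with $\chi'\le-\beta(a)/\rho$. So $f=\chi^{-1}$ is strictly decreasing and $\rho/\beta(a)$-Lipschitz. Moreover, $f(0)>\mathbb Ef^2/\mathbb Ef=\rho$. Equation (16) at $z=0$ then gives $\Lambda(mf(0))>0$, so
$$mf(z)<1/2\quad\text{for all }z\ge0.\tag{17}$$

**Step 3: strict monotonicity.** Suppose that $a_1>a_2>a_c$ and $\kappa:=\beta(a_2)-\beta(a_1)\ge0$. Index the quantities above by $1$ and $2$. A point where $f_1=f_2$ corresponds to a zero, on $I=(0,\min_if_i(0)]$, of
$$\chi_2(x)-\chi_1(x)=E(x)-\kappa(x/\rho-1),\qquad E(x)=\frac{\Lambda(m_2x)}{a_2}-\frac{\Lambda(m_1x)}{a_1}.$$
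We show that there is at most one zero. This contradicts (15), because $\mathbb Ef_1^2=\mathbb Ef_2^2=\rho$.

If $m_2\ge m_1$, then
$$E'(x)=-\frac1{a_2x(1-m_2x)}+\frac1{a_1x(1-m_1x)}<0,$$
so $\chi_2-\chi_1$ is strictly decreasing.

If $m_2<m_1$, write
$$E(x)=\Big(\frac1{a_2}-\frac1{a_1}\Big)\Lambda(m_2x)+\frac1{a_1}\int_{m_2}^{m_1}\frac{dm}{m(1-mx)}.$$
By (17), $E>0$ on $I$, so there is no zero with $x\le\rho$. For $x>\rho$ in $I$, the ratio $E(x)/(x-\rho)$ is strictly decreasing. Indeed, $\Lambda(m_2x)$ is positive and decreasing, and $(1-mx)(x-\rho)$ has derivative $1-2mx+m\rho>0$ by (17). The ratio therefore equals $\kappa/\rho$ at most once.

**Step 4: the limit.** The Lipschitz bound gives
$$\rho-1=\operatorname{Var}f\le(\rho/\beta(a))^2\operatorname{Var}|Z|.$$
So $\beta(a)$ increases to a finite limit $\bar\beta>0$.

For $a\ge a_c+1$, the functions $f$ are nonnegative, decreasing and uniformly Lipschitz with mean one. They are therefore uniformly bounded. Along a sequence $a\to\infty$, they converge locally uniformly to some $\bar f$ with $\mathbb E\bar f=1$ and $\mathbb E\bar f^2=\rho$.

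If $\bar f(z)$ and $\bar f(z')$ are positive, then $\Lambda(mf(z))-\Lambda(mf(z'))$ stays bounded, by (17). Subtracting (16) at these two points and passing to the limit gives
$$z-z'=-(\bar\beta/\rho)\big(\bar f(z)-\bar f(z')\big).$$
Thus $\bar f(z)=(\rho/\bar\beta)(b-z)_+$ for some $b>0$. The two moment conditions give $b=b(\rho)$ and $\bar\beta=\rho M_1(b)=\beta_\infty(\rho)$. ∎

## Appendix E. Proofs of Theorem 4 and Corollary 5

**Proof of Theorem 4.** Let $\hat a$ minimize $J_0(a)=\frac1n\sum_i\ell(az_i)+\lambda a^2$. Put
$$q_i=-\ell'(\hat az_i),\qquad\bar q=\frac1n\sum_iq_i,\qquad\hat V=\frac{\|\mathbf q\|^2}{n\bar q^2}.$$
The law of large numbers and strong convexity give $\hat a\to a_\lambda^\circ>0$. Since $\ell'$ is Lipschitz, $\hat V\to V(a^\circ_\lambda)$ and $\bar q$ has a positive limit. The vector $g=G^\top\mathbf q/\|\mathbf q\|$ is standard Gaussian.

The penalized loss at $\hat a\theta^\star$ is at most $J_0(\hat a)+\hat ae_\star$. Bound it from below at $\hat\theta_\lambda$ using the tangents of $\ell$ at $\hat az_i$, inequality (2), and the identity $2\lambda\hat a=\frac1n\sum_iq_iz_i$. With $D=\|\hat\theta_\lambda-\hat a\theta^\star\|$, this gives
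$$\lambda D^2+\bar q\Big[N(\hat\theta_\lambda)-\sqrt{\hat V/n}\,\langle g,\Pi_\perp\hat\theta_\lambda\rangle\Big]\le\hat ae_\star .$$

Apply (3), which does not need Assumption A, with $T=\epsilon\sqrt{n/\bar V}\to\infty$. Put $\xi=\|g-c\|/\sqrt n$. The factor $\sqrt{\hat V/\bar V}(1+|\omega|/T)$ converges to a limit below one. So there are constants $\kappa,C>0$ such that w.h.p.
$$\lambda D^2+\kappa N(\hat\theta_\lambda)\le C(\xi D+e_\star).$$
Hence $D\lesssim\xi+\sqrt{e_\star}$ and $N(\hat\theta_\lambda)\lesssim\xi^2+e_\star$. Lemma 6 and $\mathrm{AR}\le1$ give $\mathrm{AR}(\hat\theta_\lambda)\lesssim\xi+\sqrt{e_\star}$ w.h.p. The first claim follows from $\mathbb E\xi^2\le(d/n)e^{-T^2/2}$.

If $T^2\ge2\log d$, then $\mathbb P(\xi>0)\le d\,\mathbb P(|Z|>T)\le1/T\to0$. For consistent training $e_\star=0$, so $\hat\theta_\lambda=\hat a\theta^\star$ w.h.p. This vector has robust risk zero. ∎

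**Proof of Corollary 5.** Take any sequence $\epsilon_0\to\infty$. For (a), keep $\gamma$ fixed. For (b), fix $\rho>1$ with $\mathcal R(\rho)>1-\delta$, fix $\lambda>\lambda_c$, and put $\gamma=\epsilon_0^2/(4\rho\log\epsilon_0)$.

For each term of the sequence, set $d=\lceil\gamma n\rceil$ and choose $n$ so large that:

- $\epsilon\le e^{-\epsilon_0^3}$ and $|n\epsilon^2-\epsilon_0^2/\gamma|\le1/\epsilon_0$;
- with probability at least $1-1/\epsilon_0$, the risks of $\hat\theta_0$ and $\hat\theta_\lambda$ are within $e^{-\epsilon_0^3}$ of their limits.

The resulting sequence satisfies Assumption A, with $e_\star\le\epsilon$ and $\rho_n\sim\epsilon_0^2/(4\gamma\log\epsilon_0)$. Theorems 2 and 4 give (a). In the setting of (b), Theorems 2 and 3 give $(\mathsf{SR}_0,\mathsf{AR}_0,\mathsf{AR}_\lambda)\to(0,\mathcal R(\rho),0)$. ∎
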